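# Two-Sweep: Optimal Structured Pruning of Gaussian Networks via Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The i-SpaSP algorithm prunes by deleting neurons and leaving all other weights unchanged. Its guarantee relies on sparse hidden representations, which networks with Gaussian weights do not have. We ask how many neurons of such a network must be kept, and show that the answer is given by weight decay. For ReLU networks of any fixed depth, at or near Gaussian initialization, the set of functions computed by narrow sub-networks converges to the set computed by all networks with a bounded sum of squared weights. We determine the bound exactly for every allocation of neurons to layers. For a Kaiming-initialized network with $L$ hidden layers of width $d$, this gives a sharp threshold for preserving the output on a fixed dataset. The required width is an explicit constant times $d^{L/(L+1)}/\log d$ times the least weight-decay penalty needed to fit that output. Above the threshold, a greedy method reaches error $O(1/s)$ at width $s$. Below it, every sub-network has error bounded away from zero. Away from the data, the narrowest sub-networks converge to minimum-weight-decay interpolants.

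## 1. Introduction

**Background.** Wolfe and Kyrillidis (2022) analyze structured pruning in its strictest form: neurons are deleted, and the survivors are neither rescaled nor refitted. They bound the change in the network's output on a dataset under two hypotheses. The outgoing weights must satisfy the restricted isometry property (RIP), and the neurons' activations, summed over the data and sorted, must decay polynomially.

Their example for the first hypothesis is a Gaussian matrix. But a Gaussian network violates the second. Its summed first-layer activations are independent and identically distributed, so any $o(d)$ of the $d$ neurons carry a vanishing share of the total. This raises a question: *when the hidden representations are not sparse, what determines how far a network can be pruned by deletion alone?*

**This Work.** We answer this question, including the leading constant, for networks at or near Gaussian initialization.

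- **Sub-networks fill a weight-decay ball** (Theorem 4). After an explicit normalization, the two classes of functions are close in Hausdorff distance. The allocation of neurons to layers affects only the radius of the ball.
- **There is a sharp threshold** (Theorem 5 and Corollary 6). Let $U$ be the dense output on data $X$. Let $\mathcal R_X(U)$ be the least sum of squared weights of a network of the same depth that maps $X$ to $U$. The least width that preserves $U$ is
$$
s^\star=\big(\mathcal R_X(U)+o(1)\big)\,s_0,\qquad s_0=\frac{L+1}{4L}\cdot\frac{(d_{in}\,d^L)^{1/(L+1)}}{\log d}. \tag{1}
$$
- **Optimal pruning has the implicit bias of weight decay** (Corollary 6). This holds even when the dense network is in the kernel regime.

The threshold is attained by a greedy method, Two-Sweep. In two-layer networks, at widths of order $s_0$, the outputs returned by i-SpaSP and by activation-magnitude pruning tend to zero (Proposition 7).

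## 2. Preliminaries

**Notation.** The letters $c,C$ denote positive constants that depend only on $L$. For a function $f$, we write $\|f\|=\sup_{\|x\|_2\le1}\|f(x)\|_2$, and $d_H$ is the corresponding Hausdorff distance. The columns of $X\in\mathbb R^{d_{in}\times B}$ are the data, and $f(X)$ is computed column by column. "With high probability" means with probability tending to one as $d\to\infty$.

**Network Architecture.** A *network* is a tuple $A=(A_0,\dots,A_L)$ with arbitrary hidden widths. It computes
$$f_A(x)=A_L\,\sigma(A_{L-1}\cdots\sigma(A_0x)),$$
where $\sigma$ is the ReLU. The matrix $A_j$ joins layer $j$ to layer $j+1$, and layers $0$ and $L+1$ are the input and output. Set $\|A\|_F^2=\sum_j\|A_j\|_F^2$ and $\|A\|_{op}=\max_j\|A_j\|_{op}$.

The *dense network* has hidden widths $d$ and weights
$$W^{(j)}=\kappa_j(G_j+\Delta_j),\qquad \kappa_0=\sqrt{2/d_{in}},\quad \kappa_1=\dots=\kappa_L=\sqrt{2/d}.$$
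The entries of $G$ are independent standard Gaussians, so $\Delta=0$ is Kaiming initialization (He et al., 2015). The displacement $\Delta$ models training and may depend arbitrarily on $G$. Put $\kappa=\prod_j\kappa_j$.

A *sub-network* keeps a set $\mathcal S_j$ of at most $s_j$ neurons in hidden layer $j$. Its function is $f_{\mathcal S}$, and $G^{\mathcal S}$ is the restriction of $G$ to the kept neurons, inputs and outputs. Let $\mathcal P$ be the set of all $f_{\mathcal S}$. Throughout, $s_j\ge1$ and
$$\mathbf s=(s_1,\dots,s_L),\qquad N=\sum_js_j<d,\qquad \ell=\log(d/N),\qquad \Lambda=2N\ell .$$

**Weight Decay.** Let $\mathcal F_\theta$ be the closure of $\{f_A:\|A\|_F^2\le\theta\}$ in $\|\cdot\|$. It is compact by the Arzelà–Ascoli theorem. Define
$$\mathcal R(f)=\inf\{\theta:f\in\mathcal F_\theta\},\qquad \mathcal R_X(Y)=\inf\{\mathcal R(f):f(X)=Y\}.$$
Multiplying the matrices of a network by positive scalars with product one preserves its function. By the AM–GM inequality, $\mathcal B:=\mathcal F_{L+1}$ is therefore the closure of $\{f_A:\prod_j\|A_j\|_F\le1\}$, and
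$$\{\mathcal R\le\theta\}=\mathcal F_\theta=\big(\theta/(L+1)\big)^{(L+1)/2}\,\mathcal B .$$

## 3. Related Work

**Provable Pruning.** Greedy forward selection (Ye et al., 2020) and coreset methods (Mussay et al., 2020) rescale the neurons they keep. Wolfe and Kyrillidis (2022) do not, and we use their model and error measure. Qian and Klabjan (2021) bound the error of random and magnitude-based pruning in random networks. These works do not identify the optimal sub-network.

**Sub-Networks of Random Networks.** Malach et al. (2020) show that neuron pruning of two-layer networks, with a free output scale, is equivalent to random features up to polynomial factors in width. Structured lottery tickets for convolutional networks are constructed by da Cunha et al. (2023). Natale et al. (2024) control the number of weights that survive unstructured pruning. Ferré et al. (2026) prove lower bounds on the dense width needed to approximate one ReLU by neuron pruning. Kumar et al. (2024) show that the information in a mask acts as an additional parameter count. To our knowledge, no earlier work finds the limiting class of sub-networks or the asymptotically exact number of neurons to keep, even for $L=1$.

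**Representation Costs.** The functional $\mathcal R$ is the usual representation cost; see Neyshabur et al. (2015), Bach (2017), Savarese et al. (2019), and Ongie and Parhi (2026). Lemma 3 below is a version of the standard Maurey sampling argument (Barron, 1993).

**Greedy Selection.** Choosing each index from a fresh pool comes from the incremental greedy procedure of Gamarnik and Li (2018) for Gaussian submatrices with large average. Their procedure misses the optimum by a constant factor, as do online algorithms in general (Bhamidi et al., 2025). In our problem, splitting neurons unevenly removes the gap. Encoding weights by selecting among samples from a prior also underlies the compression scheme of Havasi et al. (2019).

## 4. Methodology

Two-Sweep takes a small network $A$, the *template*, and finds a noisy, enlarged copy of it inside $G$.

Its basic operation is to *split* a neuron with shares $p_1,\dots,p_n\ge0$ that sum to one. The neuron is replaced by $n$ copies, and the incoming and outgoing weights of copy $i$ are multiplied by $\sqrt{p_i}$. Splitting preserves $f_A$ and every $\|A_j\|_F$.

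---

**Algorithm 1: Two-Sweep**

**Parameters:** a template $A$ with hidden widths at most $k$, and fractions $\varphi_0,\dots,\varphi_L\in[0,1]$ with $\varphi_0=1$ and $\varphi_L=0$.

**Step I: Ordering.** Split each neuron of hidden layer $j$ into a *late* piece with share $\varphi_{j-1}$ and an *early* piece with share $1-\varphi_{j-1}$. Use the following order:

1. the inputs and outputs;
2. the early pieces of layers $L,L-1,\dots,1$;
3. the late pieces of layers $1,2,\dots,L$.

Each weight is *owned* by its later endpoint. Write $a_v$ for the vector of weights owned by $v$.

**Step II: Creating Slots.** Split each piece $v$ into $\max\{1,\lceil N\|a_v\|_2^2\rceil\}$ equal copies, called *slots*, which take its place in the order. Call the resulting network $\tilde A$. From now on, $a_v$ refers to a slot of $\tilde A$.

**Step III: Filling Slots.** Give the slots fixed, disjoint pools of dense neurons from their layers, of sizes $q_v=\lfloor\exp(\Lambda\|a_v\|_2^2/2)\rfloor$. Process the slots in order. For each candidate $i$ in the pool of $v$, let $g_i$ list the entries of $G$ that join $i$ to the inputs, outputs and neurons already chosen. Fill $v$ with the candidate that maximizes $\langle g_i,a_v\rangle$.

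**Return** the chosen neurons $\mathcal S$.

---

Define the *load* of hidden layer $j$ by
$$\lambda_j=\varphi_{j-1}\|A_{j-1}\|_F^2+(1-\varphi_j)\|A_j\|_F^2 .$$
We run the algorithm only when
$$N\lambda_j+2k\le s_j\qquad(1\le j\le L). \tag{2}$$

**Why does this work?** Choosing the best of $d/N$ candidates shifts a neuron's weights by about $\sqrt{2\ell}$ in any desired direction. Each kept neuron therefore supplies $2\ell$ units of squared weight, and $N$ neurons supply $\Lambda$. The remaining Gaussian noise has operator norm $O(\sqrt N)$, which is small compared with $\sqrt\Lambda$.

**Why two sweeps?** The $L$ hidden layers must pay for $L+1$ matrices. With a forward sweep alone, the last layer pays for two of them. The backward sweep lets every layer pay for any chosen fraction of its outgoing matrix.

**Computational Complexity.** Given the template and the initial weights, the algorithm reads each dense weight at most once. For fixed data, Theorem 5(b) uses a finite list of templates independent of $d$, followed by a linear program with $d_{out}B$ equality constraints. Finding the templates is a weight-decay training problem, and we make no claim about its complexity as $B$ grows.

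## 5. Theoretical Results

All proofs are in Appendix A.

Let hidden layer $j$ have a budget $b_j$, of which it spends $\beta_j$ on its incoming matrix and $\alpha_j$ on its outgoing matrix. Call $(\alpha,\beta)$ *feasible for $b$* if its entries are non-negative, $\alpha_0=\beta_{L+1}=0$, and $\alpha_j+\beta_j\le b_j$ for $1\le j\le L$. Define
$$\Gamma(b)=\max_{(\alpha,\beta)\text{ feasible}}\ \prod_{j=0}^L\sqrt{\alpha_j+\beta_{j+1}} .$$
By AM–GM,
$$\Gamma(b)\le\Big(\frac{\sum_jb_j}{L+1}\Big)^{(L+1)/2}. \tag{3}$$
Equal budgets attain (3), with $\alpha_j=jb_j/(L+1)$ and $\beta_j=b_j-\alpha_j$.

The first lemma limits what any pruning method can find.

**Lemma 1.** *Suppose $N\ge\max\{C,d_{in},d_{out}\}$. With probability at least $1-e^{-N}$, every sub-network has a decomposition $G^{\mathcal S}=A+E$ with*
$$\|E\|_{op}\le3\sqrt N,\qquad \|A_j\|_F^2\le\alpha_j+\beta_{j+1}\quad(0\le j\le L),$$
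*for some $(\alpha,\beta)$ feasible for the budgets $b_j=2\ell s_j+6N$.*

The next two lemmas show that this limit is reached.

**Lemma 2.** *Fix a template and fractions satisfying (2), and suppose $d_{in},d_{out}\le N$. Then Algorithm 1 is well defined and keeps at most $s_j$ neurons in layer $j$. For every $u\ge\sqrt N$, with probability at least $1-3e^{-u^2/2}$,*
$$\|G^{\mathcal S}-\sqrt\Lambda\,\tilde A\|_{op}\le Cu,$$
*where each kept neuron is indexed by its slot.*

**Lemma 3.** *For every $f\in\mathcal B$ and integer $k\ge1$, there is a network $A$ with hidden widths $k$ such that $\|A_j\|_F\le1$ for all $j$ and $\|f-f_A\|\le C/\sqrt k$.*

Together, the lemmas describe all sub-networks at once.

**Theorem 4.** *Let*
$$\varepsilon=\max\Big\{\ell^{-1/2},\ \Big(\frac{d_{in}+d_{out}}{\min_js_j}\Big)^{1/5}\Big\},$$
*and suppose $\varepsilon\le c$. With probability at least $1-2e^{-N}$, simultaneously for all $\Delta$ with $\|\Delta\|_{op}\le\sqrt\Lambda$,*
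$$d_H\Big(\frac{\mathcal P}{\kappa\,\Lambda^{(L+1)/2}},\ \Gamma(\mathbf s/N)\,\mathcal B\Big)\le C\Big(\varepsilon+\frac{\|\Delta\|_{op}}{\sqrt\Lambda}\Big).$$

By (3), equal widths are asymptotically the best use of a given number of neurons. We now take $s_1=\dots=s_L=s$ and turn to the problem of preserving the dense output $U=f_W(X)$.

**Assumption 1.** *The quantities $L,d_{in},d_{out},X$ are fixed, and $d\to\infty$. The columns of $X$ are non-zero and pairwise non-parallel. Finally, $\|\Delta\|_{op}/d^{L/(2L+2)}\to0$ in probability.*

Distinct inputs become non-parallel when a constant coordinate is appended. The bound on $\Delta$ allows polynomial growth. By comparison, analyses of lazy training give bounded or polylogarithmic displacement in these units, under their own hypotheses (Chizat et al., 2019; Allen-Zhu et al., 2019).

**Theorem 5.** *Suppose Assumption 1 holds and $s/s_0\to\theta\in(0,\infty)$, with $s_0$ as in (1). Let $\mathcal K_\theta=\{Y:\mathcal R_X(Y)\le\theta\}$.*

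*(a) We have $d_H(\mathcal P,\mathcal F_\theta)\to0$ in probability. In particular,*
$$\min_{\mathcal S}\|U-f_{\mathcal S}(X)\|_F-\operatorname{dist}_F(U,\mathcal K_\theta)\to0\quad\text{in probability}.$$

*(b) For each $0<\theta'<\theta$, there is a constant $K$, independent of $d$, such that with high probability*
$$\sup_{Y\in\mathcal K_{\theta'}}\ \min_{\mathcal S}\|Y-f_{\mathcal S}(X)\|_F\le K/s .$$

Part (a) gives the entire limiting curve of optimal pruning error against width. Part (b) is uniform in $Y$, so it applies to $Y=U$ even though $U$ depends on the weights.

**Corollary 6.** *Suppose Assumption 1 holds and $U$ is bounded in probability, as it is at initialization. Let $\tau_d\to0$ with $\tau_ds_0\to\infty$. Let $s^\star$ be the least width at which some sub-network has $\|U-f_{\mathcal S}(X)\|_F\le\tau_d$. Then*
$$s^\star/s_0-\mathcal R_X(U)\to0\quad\text{in probability}.$$
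*Suppose also that $U$ converges in probability to a fixed $Y$. Then the largest distance from such a sub-network of width $s^\star$ to the set*
$$\operatorname*{arg\,min}\{\mathcal R(f):f(X)=Y\}$$
*tends to zero in probability.*

The last statement covers a dense network trained to fit labels $Y$ within the displacement allowed by Assumption 1. Whatever that network predicts on new inputs, its narrowest faithful sub-networks predict as minimum-weight-decay interpolants do.

## 6. Comparisons

### 6.1 Baselines for Two-Layer Networks

Each iteration of i-SpaSP nominates the $2s$ neurons whose outgoing weights have the largest inner products with the summed residual. Among these and the current neurons, it keeps up to $s$ with the largest summed activations. Top-K simply keeps the $s$ largest summed activations.

**Proposition 7.** *In the setting of Theorem 5, let $L=1$ and $\Delta=0$. For Top-K, and for full-batch i-SpaSP with any number of iterations, $f_{\mathcal S}(X)\to0$ in probability.*

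Both methods therefore have error $\|U\|_F+o(1)$, even when $\theta$ is large enough for error $O(1/s)$ to be attainable. Top-K spends its budget on incoming weights, and i-SpaSP spends almost all of it on outgoing weights. The output depends on the product of the two.

### 6.2 Limits of the Analysis

The slow rate in Theorem 4 cannot be improved in general, and some restriction on the output dimension in Theorem 5 is necessary.

**Proposition 8.** *Let $\Delta=0$ and $d\to\infty$.*

*(a) If $L=d_{out}=1$, $s=\lfloor\sqrt d\rfloor$ and $d_{in}=\lceil\log^2d\rceil$, then with high probability the distance in Theorem 4 is at least $c\,\ell^{-1/2}$.*

*(b) Fix $L,d_{in}$ and $x\ne0$. If $s=o(d)$ and $d_{out}\ge s\log(d/s)$, then $\max_{\mathcal S}\|f_{\mathcal S}(x)\|_2/\|f_W(x)\|_2\to0$ in probability.*

Part (a) agrees with the known limitations of random features in high dimension (Yehudai and Shamir, 2019). Up to a constant, part (b) is the regime in which a normalized Gaussian output matrix has the RIP. For Gaussian networks, that regime rules out pruning by deletion to a vanishing fraction of the width.

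## 7. Conclusion

In a wide network near Gaussian initialization, a limit on the number of surviving neurons is asymptotically the same constraint as a limit on the sum of squared weights. This equivalence determines the optimal pruning error, the least sufficient width, and the behavior of optimal sub-networks away from the data.

The width threshold concerns deletion without rescaling, at fixed depth and on a fixed dataset. Convergence can be logarithmically slow, and we make no claim about practical widths. It remains open to find the exact limit at a fixed pruning ratio, and to treat networks trained far from initialization.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
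- S. Bhamidi, D. Gamarnik, S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259, 2025.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- A. da Cunha, F. d'Amore, E. Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. NeurIPS, 2023.
- D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
- D. Gale. A theorem on flows in networks. Pacific J. Math., 1957.
- D. Gamarnik, Q. Li. Finding a large submatrix of a Gaussian random matrix. Ann. Statist., 2018.
- M. Havasi, R. Peharz, J. M. Hernández-Lobato. Minimal random code learning. ICLR, 2019.
- K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.
- T. Kumar, K. Luo, M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. arXiv:2402.01089, 2024.
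- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. ICLR, 2020.
- E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754, 2024.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- G. Ongie, R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
- X. Qian, D. Klabjan. A probabilistic approach to neural network pruning. ICML, 2021.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.
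- C. R. Wolfe, A. Kyrillidis. i-SpaSP: structured neural pruning via sparse signal recovery. L4DC, 2022. arXiv:2112.04905.
- M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, Q. Liu. Good subnetworks provably exist: pruning via greedy forward selection. ICML, 2020.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

## Appendix A. Main Proofs

### A.1 Standard Facts

**(F1)** A 1-Lipschitz function of independent standard Gaussians exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$. The same holds with a median in place of the mean.

**(F2)** An $m\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt n$.

**(F3)** If $M$ is the maximum of $q\ge1$ independent standard Gaussians, then $\mathbb E(M-\sqrt{2\log q})^2$ is bounded by an absolute constant.

**(F4)** (Gale, 1957.) In a bipartite graph with non-negative supplies and demands, all demands can be met if every set of demand vertices has total demand at most the total supply of its neighbors.

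**(F5)** (Maurer, 2016.) Let $h$ be $M$-Lipschitz on a subset of $\mathbb R^2$ containing the values of maps $\psi_1,\dots,\psi_k$. For independent uniform signs $e_t$ and sign vectors $e'_t\in\{\pm1\}^2$,
$$\mathbb E\sup_z\sum_te_t\,h(\psi_t(z))\le\sqrt2\,M\ \mathbb E\sup_z\sum_t\langle e'_t,\psi_t(z)\rangle .$$

Finally, let $A,A'$ have the same shape and satisfy $\|A\|_{op},\|A'\|_{op}\le M$. Replacing one matrix at a time gives
$$\|f_A-f_{A'}\|\le(L+1)M^L\,\|A-A'\|_{op}. \tag{4}$$
The same argument applies to hidden representations.

### A.2 Proof of Lemma 1

It suffices to treat $|\mathcal S_j|=s_j$, since a decomposition restricts to smaller sets.

Let $E_j$ be the point of $\{E:\|E\|_{op}\le3\sqrt N\}$ nearest to $G_j^{\mathcal S}$ in Frobenius norm, and put $A_j=G_j^{\mathcal S}-E_j$. For non-empty $J\subseteq\{0,\dots,L\}$, define
$$D_J=\Big(\sum_{j\in J}\|A_j\|_F^2\Big)^{1/2}.$$
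For fixed $\mathcal S$, this is a distance to a set and hence a 1-Lipschitz function of $G$.

Each $G_j^{\mathcal S}$ has at most $N$ rows and at most $N$ columns. By (F1) and (F2), $D_J=0$ with probability at least $1-(L+1)e^{-N/2}\ge1/2$. So $0$ is a median, and $\Pr(D_J>u)\le e^{-u^2/2}$.

Let $\partial J$ be the set of hidden layers $i$ with $i-1\in J$ or $i\in J$. It is non-empty, and $D_J$ depends on $\mathcal S$ only through the sets $\mathcal S_i$ with $i\in\partial J$. Moreover,
$$\log\binom d{s_i}\le s_i\ell+s_i\log(eN/s_i)\le s_i\ell+N=b_i/2-2N .$$
Take $u^2=\sum_{i\in\partial J}b_i$, and apply a union bound over these sets and over $J$. Except with probability $2^{L+1}e^{-2N}\le e^{-N}$,
$$\sum_{j\in J}\|A_j\|_F^2\le\sum_{i\in\partial J}b_i\qquad\text{for all }\mathcal S\text{ and }J .$$
Now apply (F4). Matrix $j$ has demand $\|A_j\|_F^2$, and hidden layer $i$ supplies $b_i$ to matrices $i-1$ and $i$. The two amounts it sends are $\beta_i$ and $\alpha_i$. ∎

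### A.3 Proof of Lemma 2

**The slots and pools fit.** Consider a weight between hidden layers $j$ and $j+1$. If its endpoint in layer $j+1$ is late, that endpoint follows every piece of layer $j$ and owns the weight. If it is early, it precedes every piece of layer $j$, so the other endpoint owns the weight.

Layer $j+1$ therefore owns a fraction $\varphi_j$ of $\|A_j\|_F^2$, and layer $j$ owns the rest. This also holds for $j=0$ and $j=L$, because $\varphi_0=1$ and $\varphi_L=0$. Hence the pieces of layer $j$ satisfy $\sum_v\|a_v\|_2^2=\lambda_j$.

Each layer has at most $2k$ pieces, so Step II creates at most $N\lambda_j+2k\le s_j$ slots in layer $j$. Splitting a piece into $n$ equal copies divides its owned squared norm by $n$ and leaves the owned norms of its neighbors unchanged. Every slot thus has $\|a_v\|_2^2\le1/N$, which gives $q_v\le e^\ell=d/N$. A layer has at most $N$ slots, so disjoint pools exist.

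**The law of the chosen weights.** An entry of $G$ examined before slot $v$ has neither endpoint in the pool of $v$. Conditionally on the past, the vectors $g_i$ in this pool are therefore independent standard Gaussians.

If $a_v=0$, then $q_v=1$ and the chosen vector is standard Gaussian. Otherwise, put $\hat a_v=a_v/\|a_v\|_2$. The choice depends only on the scores $\langle g_i,\hat a_v\rangle$. The chosen vector is thus $M_v\hat a_v$ plus an independent standard Gaussian on $\hat a_v^\perp$, where $M_v$ is the largest of the $q_v$ scores. In slot coordinates these conditional laws do not depend on the past, so the scores and orthogonal parts are independent across slots.

Regard $\hat a_v$ as a network supported on the weights owned by $v$. Each weight has exactly one owner. Introduce additional independent standard Gaussians $\xi_v$, and put $t_v=\sqrt\Lambda\|a_v\|_2$. Then
$$G^{\mathcal S}=\Xi+\sum_{v:\,a_v\ne0}(M_v-\xi_v)\hat a_v,\qquad \sqrt\Lambda\,\tilde A=\sum_{v:\,a_v\ne0}t_v\hat a_v,$$
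where $\Xi$ has independent standard Gaussian entries. The $\hat a_v$ are orthonormal, so
$$\|G^{\mathcal S}-\sqrt\Lambda\,\tilde A\|_{op}\le\|\Xi\|_{op}+\|\xi\|_2+\|M-t\|_2 . \tag{5}$$

Since $e^{t_v^2/2}/2\le q_v\le e^{t_v^2/2}$, we have $|t_v-\sqrt{2\log q_v}|\le\sqrt{2\log2}$. By (F2) and (F3), each term on the right of (5) has mean at most $C\sqrt N$. Each is also a 1-Lipschitz function of independent standard Gaussians; for the last term, these are the scores. Three applications of (F1) finish the proof. ∎

### A.4 Proof of Lemma 3

At an additional error of $k^{-1/2}$, we may assume $f=f_A\ne0$ with $\|A\|_F^2\le L+1$.

Fix a hidden layer. Let $v_i$ and $u_i$ be the incoming and outgoing weights of its neuron $i$, and set
$$M=\sum_i(\|u_i\|_2^2+\|v_i\|_2^2)\le L+1,\qquad p_i=(\|u_i\|_2^2+\|v_i\|_2^2)/M .$$
Replace the layer by $k$ neurons sampled independently from $p$, scaling both weight vectors of each by $(kp_i)^{-1/2}$. This leaves $\|A\|_F^2$ unchanged. The map $z\mapsto\sum_iu_i\sigma(\langle v_i,z\rangle)$ is replaced by the unbiased estimate
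$$\frac1k\sum_{t=1}^k\bar u_t\,\sigma(\langle\bar v_t,z\rangle),\qquad \|\bar u_t\|_2^2+\|\bar v_t\|_2^2=M .$$

The function $h(a,b)=a\sigma(b)$ is $\sqrt M$-Lipschitz on the disc $a^2+b^2\le M$. Symmetrize, and apply (F5) to $\psi_t(y,z)=(\langle\bar u_t,y\rangle,\langle\bar v_t,z\rangle)$ with $y,z$ in unit balls. The expected uniform error of the estimate is at most
$$\frac{2\sqrt{2M}}k\ \mathbb E\Big(\Big\|\sum_te'_{t1}\bar u_t\Big\|_2+\Big\|\sum_te'_{t2}\bar v_t\Big\|_2\Big)\le\frac{4M}{\sqrt k}.$$
Fix a sample with error at most this bound. All other matrices have operator norm at most $\sqrt{L+1}$, so by homogeneity $f_A$ changes by at most $C/\sqrt k$.

Repeat for each hidden layer. Then rescale the matrices to have equal Frobenius norms, which are at most one by AM–GM. If the function becomes zero at any stage, use the zero network. ∎

### A.5 Proof of Theorem 4

For small $c$, the size conditions of Lemmas 1 and 2 hold. The normalized function $f_{\mathcal S}/(\kappa\Lambda^{(L+1)/2})$ is computed by the network $(G+\Delta)^{\mathcal S}/\sqrt\Lambda$. Put $\eta=\|\Delta\|_{op}/\sqrt\Lambda$, and note that restriction does not increase operator norms.

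**Every sub-network is near the ball.** Take the decomposition from Lemma 1. By (4), the normalized function is within $C(\ell^{-1/2}+\eta)$ of
$$f_{A/\sqrt\Lambda}\in\Gamma(\mathbf s/N+3/\ell)\,\mathcal B,$$
where $3/\ell$ is added to each budget.

Given a feasible pair for the enlarged budgets, subtract $3/\ell$ from every entry and take positive parts. The result is feasible for $\mathbf s/N$. Each factor $\alpha_j+\beta_{j+1}$ is bounded and changes by at most $6/\ell$. Hence
$$\Gamma(\mathbf s/N+3/\ell)^2\le\Gamma(\mathbf s/N)^2+C/\ell .$$
The two radii differ by at most $C\ell^{-1/2}$. Since $\|f\|\le1$ on $\mathcal B$, this proves the first inclusion.

**Every point of the ball is near a sub-network.** Let $(\alpha,\beta)$ attain $\Gamma(\mathbf s/N)$. Set
$$c_j=\alpha_j+\beta_{j+1}\in(0,1],\qquad \varphi_j=\beta_{j+1}/c_j,\qquad k=\lceil\varepsilon^{-2}\rceil .$$
Consider the networks of hidden width $k$ with every $\|A_j\|_F\le1$. Let $\mathcal N$ be a product of $\varepsilon$-nets of these Frobenius balls. With $m=d_{in}+d_{out}$, we may take
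$$\log|\mathcal N|\le(km+Lk^2)\log(3/\varepsilon)\le Cm\varepsilon^{-5}\le CN .$$

For $A\in\mathcal N$, use the template $A'_j=\sqrt{(1-\varepsilon)c_j}\,A_j$. Its loads satisfy
$$\lambda_j\le(1-\varepsilon)(\beta_j+\alpha_j)\le(1-\varepsilon)s_j/N .$$
Also $2k\le4\varepsilon^{-2}\le\varepsilon s_j$, because $s_j\ge2\varepsilon^{-5}$. So (2) holds.

Apply Lemma 2 with $u$ a sufficiently large multiple of $\sqrt N$, and take a union bound over $\mathcal N$. With probability at least $1-e^{-N}$, every template has a sub-network with
$$\|G^{\mathcal S}/\sqrt\Lambda-\tilde A'\|_{op}\le C\ell^{-1/2}.$$
By (4), its normalized function is within $C(\varepsilon+\eta)$ of
$$f_{A'}=(1-\varepsilon)^{(L+1)/2}\,\Gamma(\mathbf s/N)\,f_A .$$
By Lemma 3 and (4), every $f\in\mathcal B$ is within $C\varepsilon$ of $f_A$ for some $A\in\mathcal N$. This proves the second inclusion. Both events used above depend only on $G$, so the bound holds for all $\Delta$ at once. ∎

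### A.6 Proof of Theorem 5

**Part (a).** Here $N=Ls$ and $\ell\sim(\log d)/(L+1)$. Thus $\Lambda$ has order $d^{L/(L+1)}$, and both error terms in Theorem 4 tend to zero. Furthermore,
$$\theta_d:=\kappa^{2/(L+1)}\Lambda=\frac{4Ls\ell}{(d_{in}d^L)^{1/(L+1)}}\to\theta .$$
Equality holds in (3), so
$$\kappa\Lambda^{(L+1)/2}\,\Gamma(\mathbf s/N)\,\mathcal B=\mathcal F_{\theta_d}.$$
This gives the first claim. The second follows from $\|f(X)-g(X)\|_F\le\|f-g\|\,\|X\|_F$ and $\mathcal K_\theta=\{f(X):f\in\mathcal F_\theta\}$.

**Part (b).** We add inexpensive, mutually cancelling neurons to the template, and later delete some of their copies to correct the error.

*A basis of corrections.* The row vectors $\sigma(w^\top X)$ span $\mathbb R^B$. Indeed, suppose $\sum_b\gamma_b\sigma(\langle w,x_b\rangle)=0$ for all $w$. There is a point on $x_b^\perp$ that lies on none of the other such hyperplanes. Only term $b$ can fail to be differentiable there, so $\gamma_b=0$.

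Hence $\mathbb R^{d_{out}\times B}$ has a basis $Z_1,\dots,Z_n$, with $n=d_{out}B$, of matrices of the form $y\,\sigma(w^\top X)$. Each is the output of a *chain*, meaning a network with one neuron in each hidden layer. Choose $\rho>0$ so that $2n$ chains with outputs $\pm\rho Z_i$ have total squared weight at most $(\theta-\theta')/2$. Choose $r>0$ so that $\{\sum_it_i\rho Z_i:|t_i|\le1\}$ contains the Frobenius ball of radius $2r$ around zero.

*The templates.* By compactness, finitely many networks of squared weight at most $\theta'$ have outputs forming an $r$-net of $\mathcal K_{\theta'}$. It suffices to treat one of them, with output $Y_0$, and all $Y$ within distance $r$ of $Y_0$.

Place the $2n$ chains in parallel with this network and balance the matrix norms. The result $A$ has $\|A_j\|_F^2\le\theta''/(L+1)$, where $\theta''=(\theta+\theta')/2$. Run Algorithm 1 on $A/\sqrt\theta$ with $\varphi_j=(L-j)/L$. Then $\lambda_j\le\theta''/(\theta L)$, so (2) holds for large $d$.

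Let $A^\circ$ be $\sqrt\theta$ times the split template, so that $A^\circ$ is a splitting of $A$. Let $\hat A=\sqrt{\theta_d/\Lambda}\,(G+\Delta)^{\mathcal S}$, which computes $f_{\mathcal S}$. By Lemma 2 and Assumption 1, $\|\hat A-A^\circ\|_{op}\to0$ in probability.

*Contributions of the last layer.* For a slot $i$ in hidden layer $L$, let $P_i$ and $P_i^\circ$ be its contributions to the output on $X$ in $\hat A$ and $A^\circ$. Each is the outgoing column of the slot times its row of activations. Let $\hat H$ and $H^\circ$ be the last hidden representations. By Cauchy–Schwarz,
$$\sum_i\|P_i-P_i^\circ\|_F\le\|\hat A_L-A_L^\circ\|_F\|\hat H\|_F+\|A_L^\circ\|_F\|\hat H-H^\circ\|_F\to0 \tag{6}$$
in probability. Here we used (4) and the fact that $d_{out}$ and $B$ are fixed.

A piece in layer $L$ owns all its outgoing weights, so it contributes nothing if $a_v=0$. Otherwise, its contribution is shared equally among at least $N\|a_v\|_2^2$ slots. The pieces do not depend on $d$, so $\|P_i^\circ\|_F\le K_0/N$ for a constant $K_0$.

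Set $P_i'=P_i$ if $\|P_i\|_F\le2K_0/N$, and $P_i'=0$ otherwise. Then $\|P_i'-P_i^\circ\|_F\le\|P_i-P_i^\circ\|_F$, so the sum in (6) still tends to zero with $P_i'$ in place of $P_i$.

*Rounding.* Consider the convex sets
$$\mathcal Z^\circ=\Big\{\sum_it_iP_i^\circ:0\le t_i\le1\Big\},\qquad \mathcal Z'=\Big\{\sum_it_iP_i':0\le t_i\le1\Big\}.$$
Give coefficient one to the slots from the original network, and a common coefficient to the slots from each chain. This shows that $\mathcal Z^\circ$ contains the ball of radius $2r$ around $Y_0$. The support functions of the two sets differ by at most $\sum_i\|P_i'-P_i^\circ\|_F$ on unit vectors. With high probability, $\mathcal Z'$ therefore contains the ball of radius $r$ around $Y_0$.

For $Y$ in this ball, take a vertex of the non-empty polytope
$$\Big\{t:0\le t_i\le1,\ \sum_it_iP_i'=Y\Big\}.$$
There are $n$ equality constraints, so at most $n$ coordinates are fractional. In layer $L$, keep only the slots with $t_i=1$ and $P_i'=P_i$. Deleting a neuron of this layer does not change the contributions of the others. The resulting error is at most $2nK_0/N$. ∎

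### A.7 Proof of Corollary 6

Placing networks in parallel shows that $\mathcal R_X$ is subadditive. The chains from A.6 show that $\mathcal R_X(Y)\le K_X\|Y\|_F^{2/(L+1)}$ for a constant $K_X$. Hence $\mathcal R_X$ is uniformly continuous, and $\mathcal R_X(U)$ is bounded in probability.

Fix $\gamma,M>0$. Apply Theorem 5 to the finitely many $\theta\in\{\gamma,2\gamma,\dots\}$ with $\theta\le M+3\gamma$, using $s=\lfloor\theta s_0\rfloor$ and $\theta'=\theta-\gamma/2$. With high probability, both of the following hold at every grid point.

- If $\mathcal R_X(U)\le\theta-\gamma/2$, then $s^\star\le\theta s_0$. This follows from part (b) and $\tau_ds_0\to\infty$.
- If $s^\star\le\theta s_0$, then $\mathcal R_X(U)\le\theta+\gamma$. This follows from part (a), $\tau_d\to0$ and uniform continuity.

Thus $|s^\star/s_0-\mathcal R_X(U)|\le2\gamma$ whenever $\mathcal R_X(U)\le M$. Letting $M\to\infty$ and $\gamma\to0$ proves the first claim.

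Now suppose $U\to Y$, so that $s^\star/s_0\to\mathcal R_X(Y)$. Apply Theorem 5(a) with $\theta=\mathcal R_X(Y)+\gamma$. With high probability, every sub-network in the statement is within distance $\gamma$ of
$$\{f:\mathcal R(f)\le\mathcal R_X(Y)+\gamma,\ \|f(X)-Y\|_F\le\gamma\}.$$
As $\gamma\downarrow0$, these compact sets decrease to the set of minimum-cost interpolants. They therefore converge to it in Hausdorff distance, which proves the second claim. ∎

### A.8 Proof of Proposition 7

For $L=1$ and fixed $d_{in},d_{out}$, the matrices $E_j$ in Lemma 1 have bounded rank, so $\|E\|_F=O(\sqrt N)$. With high probability,
$$\|G_0^{\mathcal S}\|_F^2+\|G_1^{\mathcal S}\|_F^2\le(1+o(1))\Lambda\qquad\text{for all }|\mathcal S|\le s. \tag{7}$$

**Top-K.** The selected set is independent of $G_1$. By (7), with high probability,
$$\mathbb E\big[\|f_{\mathcal S}(X)\|_F^2\,\big|\,G_0\big]=\frac{2d_{out}}d\,\|\sigma(\kappa_0G_0^{\mathcal S}X)\|_F^2=O(\Lambda/d).$$
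This tends to zero, and Markov's inequality gives the claim.

**i-SpaSP.** With high probability, more than $s$ neurons have non-zero summed activation. Conditionally on such a $G_0$, the summed residual is almost surely non-zero for each of the finitely many active sets. Every nominated neuron is therefore among the $2s$ columns of $G_1$ with the largest inner products with some unit vector.

Fix $\gamma\in(0,1)$ and a finite $\gamma$-net of the unit sphere in $\mathbb R^{d_{out}}$. For each net point $e$, the unit ball around $(1-\gamma)\sqrt{2\ell}\,e$ has Gaussian measure at least
$$e^{-(1-\gamma)^2\ell-O(\sqrt\ell)}\gg e^{-\ell}=s/d .$$
By a Chernoff bound, with high probability each of these balls contains at least $2s$ columns. Every nominated column then has norm at least $(1-\gamma)^2\sqrt{2\ell}-1$. Since $\gamma$ is arbitrary, these norms are at least $(1-o(1))\sqrt{2\ell}$.

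Every returned neuron was nominated at some iteration. If necessary, enlarge the returned set with other nominated neurons to a set $\mathcal S'$ of size $s$. Then $\|G_1^{\mathcal S'}\|_F^2\ge(1-o(1))\Lambda$, and (7) forces $\|G_0^{\mathcal S'}\|_F^2=o(\Lambda)$. Hence
$$\|f_{\mathcal S}\|\le\kappa\,\|G_0^{\mathcal S'}\|_F\,\|G_1^{\mathcal S'}\|_F=o(\kappa\Lambda)=o(1).\qquad∎$$

### A.9 Proof of Proposition 8

**Part (a).** Here $\Gamma(1)=1/2$, so $f(x)=\sigma(x_1)/2$ belongs to the limiting ball. Let $w_i$ be the rows of $G_0$ and $a_i$ the entries of $G_1$, and put $z_i=\sigma(w_{i1})$. With high probability:

- $\max_iz_i\le2\sqrt{\log d}$;
- $\|w_i\|_2=(1+o(1))\sqrt{d_{in}}$ uniformly in $i$;
- (7) holds for the one-input network with weights $(w_{i1},a_i)$.

Suppose that $g=\Lambda^{-1}\sum_{i\in\mathcal S}a_i\sigma(\langle w_i,\cdot\rangle)$ satisfies $\|g-f\|\le\ell^{-1/2}$. All sums below are over $\mathcal S$. Evaluating at the first basis vector gives $\sum a_iz_i\ge(1/2-o(1))\Lambda$. Combined with (7), this yields
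$$\sum(a_i-z_i)^2=o(\Lambda),\qquad \sum z_i^2=(1/2+o(1))\Lambda .$$
Since $\ell\sim\frac12\log d$, the bound on $\max_iz_i$ gives $\sum z_i\ge c\Lambda/\sqrt\ell$. By Cauchy–Schwarz,
$$\sum|a_i-z_i|=o(\Lambda/\sqrt\ell),\qquad \sum|a_i|=O(\Lambda/\sqrt\ell).$$

The average of $\sigma(\langle w,x\rangle)$ over the unit sphere is $(1+o(1))\|w\|_2/\sqrt{2\pi d_{in}}$. The average of $g$ is therefore at least $c\,\ell^{-1/2}$, while that of $f$ is $O(1/\log d)$. Thus $\|g-f\|\ge c\,\ell^{-1/2}$ for every sub-network, after decreasing $c$.

**Part (b).** Apply (F1), (F2) and a union bound over at most $\binom ds^2$ submatrices of each $G_j$. With high probability, for all $\mathcal S$,
$$\|G_j^{\mathcal S}\|_{op}=O(\sqrt\Lambda)\quad(j<L),\qquad \|G_L^{\mathcal S}\|_{op}=O\big(\sqrt\Lambda+\sqrt{d_{out}}\big)=O\big(\sqrt{d_{out}}\big).$$
Since $s=o(d)$, we have $\Lambda/d\to0$, and so
$$\|f_{\mathcal S}\|=O\big((\Lambda/d)^{L/2}\sqrt{d_{out}}\big)=o\big(\sqrt{d_{out}}\big).$$
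The law of large numbers, applied layer by layer, gives $\|f_W(x)\|_2^2/d_{out}\to2\|x\|_2^2/d_{in}$ in probability. Comparing the two proves the claim. ∎
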